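# Learning Tree Languages from Random Positive Examples and a Lenient Teacher

Claude

*Autonomous unpublished manuscript*

**Abstract.** Besombes and Marion proved that regular tree languages are learnable from a representative sample and a teacher who never errs. We study a teacher who also accepts ungrammatical trees. Let $L$ be the set of trees with $N$ nodes in an unknown regular tree language. The teacher accepts an arbitrary set $U\supseteq L$ of at most $K|L|$ trees with $N$ nodes, so most of the trees he accepts may be wrong. The examples are drawn uniformly from $L$ once $U$ is fixed, and may be mixed with any other trees.

We give a randomized algorithm which computes a set $H$ that contains all but $\varepsilon|L|$ trees of $L$, and at most $\varepsilon|L|$ trees rejected by the teacher. Its time is polynomial in $N$, $K$, $1/\varepsilon$ and the sizes of the alphabet, the sample and a deterministic automaton for the language. The set $H$ is not given as a tree automaton, but it can be recognized and sampled uniformly without the teacher. The algorithm also tolerates adversarial errors in both directions, and it extends to nondeterministic automata of polynomial ambiguity.

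Representative samples cannot replace the random examples. With such a sample, an exponentially small proportion of wrongly accepted trees can force exponentially many queries.

## 1 Introduction

### 1.1 Some linguistic motivations

Besombes and Marion [6] model language acquisition by positive examples and membership queries. They justify the queries by a simple situation: a child who is not understood may conclude that the sentence was wrong.

This justifies only the negative answers. Parents often understand and approve of sentences that are not grammatical [7]. The queries are therefore about the set of *understandable* sentences. This set is larger than the language, and there is no reason for it to have a small grammar. The examples are not clean either. The last lines of [6] raise the problem of noise and leave it open.

We ask whether efficient learning is still possible when no structure at all is assumed in the teacher's errors.

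### 1.2 A mathematical model

Fix a size $N$. Let $L$ be the set of grammatical trees of that size, and $U$ the set that the teacher accepts. The teacher is *lenient* if $L\subseteq U$. Our only assumption on the wrongly accepted trees concerns their number: $|U|\le K|L|$.

The learner cannot hope to recover $L$ itself. If $U=L\cup L'$ for a second regular language $L'$ of the same size, and the sample is contaminated with examples of $L'$, then the two languages play the same role. We ask instead for a set $H$ that lies approximately between $L$ and $U$. A child who knows $H$ recognizes almost every correct sentence, and is almost always understood.

A language usually contains an exponentially small fraction of all trees. We therefore measure every error relative to $|L|$. Relative to the number of all trees, the empty set would already be a good hypothesis.

### 1.3 The results

Suppose that the language has a nondeterministic automaton of size $n$ with at most $A$ accepting runs on each tree of size $N$. Every regular tree language has an automaton with $A=1$, namely a deterministic one. Suppose also that the sample contains $O(nN^2/\varepsilon)$ uniform examples of $L$, drawn after $U$ is fixed. The rest of the sample is arbitrary.

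Theorem 1 gives an algorithm whose time is polynomial in $n$, $N$, $A$, $K$, $1/\varepsilon$ and the sizes of the alphabet and the sample. With probability $0.99$, it achieves the following.

- For a lenient teacher, $|L\setminus H|\le\varepsilon|L|$ and $|H\setminus U|\le\varepsilon|L|$.
- For a teacher who errs on any $\eta|L|$ trees, in either direction, $H$ differs from $L$ on at most $(5A\eta+\varepsilon)|L|$ trees. The factor $5A$ depends neither on the size of the trees nor on the number of states.

As in [6], the time is polynomial in the arities. The number of examples does not depend on $K$. Proposition 1 shows that the guarantee fails for representative samples, whatever the algorithm.

### 1.4 A web application

In [6], a document format is inferred by sending documents to a server. Real servers tolerate many malformed documents, and collections of real documents contain some. Suppose that the collection includes uniformly distributed correct documents of a given size, and that the server accepts at most polynomially many times more documents of that size than the format allows. Our algorithm then produces an offline validator that accepts almost all correct documents. It also produces a generator whose output the server almost always accepts.

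### 1.5 Related works

**Learning from positive examples and membership queries.** The paradigm is due to Angluin [1] for words and to Besombes and Marion [6] for trees. Both assume a correct teacher.

Learning from uniform positive examples with relative error was introduced by De, Diakonikolas and Servedio [13]. We follow their plan of first finding a set in which the target is dense. Chen et al. [11] combine such examples with membership queries in property testing. Our tight contexts are a quantitative form of the characterizing contexts of distributional learning [12].

**Faulty teachers.** Angluin, Kriķis, Sloan and Turán [3] allow malicious answers. They use equivalence queries, and their time is polynomial in the number of errors, which is exponential here. Ron and Rubinfeld [20] treat independent random errors, and Gopalan, Klivans and Meka [15] treat functions close to branching programs. These two works measure error against all words.

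Even for a correct teacher, our class includes unions of deterministic automata. These are cryptographically hard to learn with membership queries under arbitrary distributions [2]. We know of no earlier polynomial algorithm for the lenient teacher considered here, even for words.

**Other paradigms.** Several of our tools come from elsewhere.

- Lemma 2 truncates singular values along a tree, as in Grasedyck [16]. Bakshi et al. [5] used such truncation for agnostic learning of matrix product states. Tree networks are treated in [9, 10]. These learners receive quantum copies of the whole noisy state, and they work on one fixed network.
- The sampler of Lemma 1 is that of Ferris and Vidal [14]. The estimator in Appendix B is a variant of the swap estimator of [17].
- Alternately merging and trimming sets is the scheme of Arad, Landau, Vazirani and Vidick [4].
- Lemma 6 is potential-based boosting [18] with unequal costs, as in reliable learning [19].

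The obstacle specific to our problem is that the examples reveal only a small part of $U$, and the learner starts with no distribution of its own that is concentrated near $L$. Lemmas 3 to 5 build such a distribution. Their main point is that its quality does not deteriorate from subtrees to trees.

## 2 Regular tree languages

We use bottom-up nondeterministic tree automata over a ranked alphabet $\Sigma$. The *size* of an automaton is its number of states plus the sum of $k+1$ over its transitions $f(q_1,\dots,q_k)\to q$.

**Binary encoding.** Write $u\cdot v$ for the binary tree with subtrees $u$ and $v$. As in [8], encode $f(t_1,\dots,t_k)$ recursively by $(\cdots(f\cdot t_1)\cdots)\cdot t_k$. A term with $N$ nodes becomes a binary tree with $N$ labelled leaves.

Replace each transition $\rho: f(q_1,\dots,q_k)\to q$ by the rules $f\to(\rho,0)$ and $(\rho,i-1)\cdot q_i\to(\rho,i)$, where $(\rho,k)$ stands for $q$. An automaton of size $n$ becomes one with at most $n$ states, and accepting runs correspond one to one. The learner itself rejects binary trees that encode no term, and removes them from its final hypothesis.

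From now on all trees are binary. Let $\mathcal T_m$ be the set of trees with $m$ leaves, so that $|\mathcal T_m|\le(4|\Sigma|)^m$. Let $L\subseteq\mathcal T_N$ be the set of accepted trees with $N$ leaves. We assume that $L$ is not empty and that each of its trees has at most $A$ accepting runs.

**Contexts.** A context $c$ is a tree with one hole $\diamond$, and $c[u]$ is the result of putting $u$ in the hole. An *$m$-context* has $N-m$ labelled leaves. For a state $q$, define:

- $L_{q,m}$, the set of trees of $\mathcal T_m$ with a run ending in $q$;
- $\Gamma_{q,m}$, the set of $m$-contexts $c$ such that $c[q]$ has an accepting run.

The pair $(q,m)$ is *useful* if both sets are nonempty. A tree of $\mathcal T_N$ can be written as $c[u]$ with $u\in\mathcal T_m$ in at most $N$ ways. Hence

$$|L_{q,m}|\,|\Gamma_{q,m}|\le N|L|.\tag{1}$$

**Rank.** Real functions on $\mathcal T_m$ carry the inner product $\langle f,g\rangle=\sum_t f(t)g(t)$. A function $a$ on $\mathcal T_m$ has *rank at most $n$* if, for each $k<m$, the matrix $(a(c[u]))$ has rank at most $n$. Its rows are the trees $u\in\mathcal T_k$, and its columns are the contexts with $m-k$ labelled leaves.

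The number of runs ending in a given set of states has rank at most $n$: split each run according to its state at the hole. If $(q,m)$ is useful, the number of runs ending in $q$ lies between $1$ and $A$ on $L_{q,m}$, and is $0$ elsewhere.

**Explicit functions.** For $\varphi$ on $\mathcal T_i$ and $\psi$ on $\mathcal T_j$, put $(\varphi\otimes\psi)(u\cdot v)=\varphi(u)\psi(v)$ when $u\in\mathcal T_i$ and $v\in\mathcal T_j$. The function is $0$ on the other trees of $\mathcal T_{i+j}$. A *tower* is a sequence of spaces

$$V_1=\mathbb R^{\Sigma},\qquad V_k\subseteq W_k=\bigoplus_{i+j=k}V_i\otimes V_j .$$

Each $V_k$ is given by an orthonormal basis, written in the product basis of $W_k$. A function $g\in W_m$ given by its coordinates is called *explicit*. It is a weighted tree automaton.

**Lemma 1.** *An explicit function $g\neq0$ can be evaluated in polynomial time. A tree $t$ can be drawn with probability $g(t)^2/\|g\|^2$ in polynomial time.*

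*Proof.* To evaluate $g$, compute the values of all basis functions on the subtrees, from the leaves up.

To sample, choose $(i,j)$ with probability proportional to the squared norm of the component of $g$ in $V_i\otimes V_j$. Write this component as $\sum_l g_l\otimes\psi_l$, where $(\psi_l)$ is the basis of $V_j$. The left subtree $u$ must have probability proportional to $\sum_l g_l(u)^2$. So choose $l$ with probability proportional to $\|g_l\|^2$, and draw $u$ recursively from $g_l$. Then draw the right subtree recursively from $\sum_l g_l(u)\psi_l$. There is one call per node. ∎

**Regions.** A *region of capacity $Z$* is a set $S\subseteq\mathcal T_m$ with a probability distribution $Q$ on $\mathcal T_m$ such that $Q(t)\ge1/Z$ on $S$. We require that one can test membership in $S$, compute $Q$ and sample from $Q$, all without the teacher. Clearly $|S|\le Z$, and any larger number is also a capacity. We use three constructions.

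- For an explicit $g$ and $\theta>0$, the set $\{t:g(t)\ge\theta\}$ has capacity $\|g\|^2/\theta^2$, by Lemma 1.
- In a union, capacities add. Mix the distributions in proportion to the capacities.
- In a product $S\cdot S'=\{u\cdot v:u\in S,\ v\in S'\}$, capacities multiply.

Let $r$ take values in $[-1,1]$ and vanish outside $S$. For $t$ drawn from $Q$, the variable $r(t)/Q(t)$ is bounded by $Z$ and has mean $\sum_t r(t)$. So this sum can be estimated within $\xi Z$ from a number of samples polynomial in $1/\xi$.

## 3 Learning regular tree languages

### 3.1 The learning paradigm

The teacher fixes a set $U\subseteq\mathcal T_N$ with $|U|\le K|L|$, where $K\ge1$, and answers membership queries according to $U$. We assume $L\subseteq U$ only where we say so. The learner knows $\Sigma$, $N$ and the bounds $n$, $A$, $K$, but not $|L|$.

The learner receives a finite set $\mathcal E\subseteq\mathcal T_N$. As in [6], $\mathcal E[\diamond]$ is the set of contexts obtained by removing one subtree from a tree of $\mathcal E$. For an $m$-context $c$, let

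$$U_c=\{u\in\mathcal T_m: c[u]\in U\}.$$

The count that gave (1) also gives, for each $m$,

$$\sum_{c}|U_c|\le N|U|\le NK|L|.\tag{2}$$

Our algorithm estimates polynomially many averages. Using medians of means, each estimate can be given failure probability $\delta'$ at the cost of a factor $O(\log(1/\delta'))$. Lemmas 2, 4, 5 and 6 describe what happens when all estimates have the required accuracy.

### 3.2 Observation table

A function $r$ on $\mathcal T_m$ defines, for each $k<m$, a table $R_k=(r(c[u]))$ whose rows are all the trees of $\mathcal T_k$. These tables are exponentially large. When $r$ comes from a faulty teacher, their rows may all be different, so we cannot merge equal rows as in [6]. We keep their large singular directions instead. The next lemma says that a small automaton hardly sees what is discarded.

**Lemma 2.** *Let $S\subseteq\mathcal T_m$ be a region of capacity $Z$, where $2\le m\le N$. Let $r:\mathcal T_m\to[-1,1]$ vanish outside $S$, and let $0<\xi<1$. One can compute a tower and a function $g\in W_m$ such that, with $P$ the orthogonal projection onto $W_m$:*

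*(a) $\|g-Pr\|\le\xi\sqrt Z$;*

*(b) $|\langle r-Pr,a\rangle|\le\xi\sqrt Z\,\|a\|$ for every function $a$ of rank at most $n$.*

*The number of operations, including evaluations of $r$ and uses of the region, is polynomial in $n$, $N$, $|\Sigma|$ and $1/\xi$.*

Appendix B contains the proof.

The lemma is informative only when $Z$ is within a polynomial factor of the size of the set we are looking for. Finding such regions is the role of the examples.

### 3.3 Representative sample

In [6], a sample is *representative* if it uses every transition of the minimal deterministic automaton, which has no rejecting sink. A lenient teacher can defeat such a sample.

**Proposition 1.** *For every large $N$ there is a family of pairs $L\subseteq U$ of sets of words of length $N$ with the following properties.*

- *Each $L$ has a deterministic automaton with $2N$ states.*
- *The same four words form a representative sample of every $L$.*
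- *$|U\setminus L|\le 2^{1-0.37N}|L|$.*

*Consider any randomized learner that receives these four words and asks at most $2^{N/10}$ queries. For some pair of the family, the probability that its output $H$ satisfies $|L\setminus H|\le|L|/2$ and $|H\setminus U|\le|L|$ is $2^{-\Omega(N)}$.*

The family is described in Appendix A.

We need a notion that takes the teacher into account. Fix $0<\varepsilon<1$ and put

$$\kappa=\lceil 8nN^2K/\varepsilon\rceil .$$

An $m$-context $c$ is *tight for $(q,m)$* if $|U_c|\le\kappa|L_{q,m}|$. The teacher may accept many wrong subtrees in a tight context, but not overwhelmingly many.

A tree $t\in L\cup U$ can only be recovered from the sample if its subtrees are accepted in such contexts. Say that $t\in L\cap U$ is *attested* by $\mathcal E$ if it has an accepting run with the following property. At each inner node, with subtree $u\in\mathcal T_m$ and state $q$, some $c\in\mathcal E[\diamond]$ is tight for $(q,m)$ and has $u\in U_c$.

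The sample $\mathcal E$ is *faithful* if at most $\varepsilon|L|/4$ trees of $L\cap U$ are not attested. Every superset of a faithful sample is faithful, even if the added trees are ungrammatical.

**Lemma 3.** *Let $U$ be fixed and $0<\delta<1$. Then $M\ge16nN^2/(\varepsilon\delta)$ independent uniform examples of $L$ form a faithful sample with probability at least $1-\delta/2$.*

*Proof.* Let $t\in L\cap U$ be unattested, and take any accepting run of $t$. For some useful $(q,m)$ we have $t=c[u]$ with $c\in\Gamma_{q,m}$ and $u\in L_{q,m}\cap U_c$, and no tight context of the sample accepts $u$. We count such pairs $(c,u)$ for a fixed $(q,m)$.

By (2), at most $NK|L|/(\kappa|L_{q,m}|)$ contexts are not tight. They account for at most $NK|L|/\kappa$ pairs.

For $u\in L_{q,m}$, let $\nu(u)$ be the number of tight contexts $c\in\Gamma_{q,m}$ with $u\in U_c$, and suppose $\nu(u)>0$. Filling these contexts with trees of $L_{q,m}$ gives at least $\nu(u)|L_{q,m}|/N$ distinct members of $L$. If one of them is drawn, the sample has a tight context that accepts $u$. Since $e^{-x}\le1/x$, the probability that none is drawn is at most

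$$\frac{N|L|}{M\,\nu(u)\,|L_{q,m}|}.$$

In that case $u$ contributes $\nu(u)$ pairs. Summing over $u$, the expected number of pairs with a tight context is at most $N|L|/M$.

There are at most $nN$ choices of $(q,m)$. The first kind of pair gives at most $nN^2K|L|/\kappa\le\varepsilon|L|/8$ trees. The second kind gives at most $nN^2|L|/M\le\varepsilon\delta|L|/16$ trees on average. By Markov's inequality, it gives more than $\varepsilon|L|/8$ with probability at most $\delta/2$. ∎

## 4 Approximate identification of regular tree languages

The algorithm *LENTEX* is shown in Figure 1. For each size $m$ and each scale $2^b$, it builds a region $S_{m,b}$ intended to cover the sets $L_{q,m}$ that have about $2^b$ elements. It never finds the states themselves.

Joining two regions squares the ratio between capacity and scale. The procedure TIGHTEN brings this ratio back to a fixed polynomial. At the end, SEPARATE removes most of the trees that the teacher rejects. It takes a weight $\Lambda\ge1$, which sets the balance between the two kinds of error.

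We use the following parameters, each defined from the previous ones:

$$h=\lceil N\log_2(4|\Sigma|)\rceil,\qquad \zeta=\frac{\varepsilon}{16\kappa nN^3|\mathcal E|},\qquad \sigma=\frac{\zeta}{2A},\qquad J=\Big\lceil\frac{16}{\sigma^4}\Big\rceil,$$

$$C_0=\frac{64J}{\sigma^4},\qquad C=|\Sigma|+N|\mathcal E|\kappa C_0,\qquad C_1=\frac{256\,CK}{\varepsilon}.$$

```
Input: a finite set of trees E
S[1,b] = Σ for b = 0,…,h;
for m = 2,…,N and b = 0,…,h do
    D[m,b] = union of S[i,b']·S[j,b''] over i+j = m and b'+b'' ≤ b+1;
    S[m,b] = union of TIGHTEN(D[m,b], c, κ·2^b)
             over the m-contexts c of E[◇];
end for;
for b = 0,…,h do
    estimate |S[N,b] ∩ U| within ε·2^b/128;
    keep b if the estimate is at least ε·2^b/64;
end for;
S = union of S[N,b] over the kept b;
Return SEPARATE(S), or the empty set if no b is kept.
```

**Fig. 1.** The learning algorithm *LENTEX*

In the next lemma, the capacity $Z$ of the input affects the running time but not the capacity of the output. This is why the whole algorithm is polynomial.

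**Lemma 4.** *Let $D\subseteq\mathcal T_m$ be a region of capacity $Z$, let $c$ be an $m$-context and let $B>0$. There is a procedure* TIGHTEN$(D,c,B)$ *that returns a region $Y$ of capacity $C_0B$. Its time is polynomial in $Z/B$ and the other parameters, and the description of $Y$ does not refer to $D$. If $|U_c|\le B$, then every useful $(q,m)$ with $|L_{q,m}|\le B$ satisfies*

$$|(L_{q,m}\cap D\cap U_c)\setminus Y|\le\zeta B .$$

*Proof.* Let $\xi$ be the largest of $1/2,1/4,\dots$ with $\xi\sqrt Z\le\sigma^2\sqrt B/4$. Start from $X_0=D\cap U_c$.

For $j=0,\dots,J-1$, apply Lemma 2 on $D$ to the indicator function $r$ of $X_j$, and call the result $g_j$. Each value of $r$ costs at most one membership query. If $\|g_j\|\le2\sqrt B$, put $Y_j=\{t:g_j(t)\ge\sigma^2/4\}$. Otherwise put $Y_j=\emptyset$. Set $X_{j+1}=X_j\setminus Y_j$.

Return $Y=\bigcup_jY_j$. Each $Y_j$ has capacity $64B/\sigma^4$, so $Y$ has capacity $C_0B$.

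Now assume $|U_c|\le B$. In every round $\|r\|\le\sqrt B$, so $\|g_j\|\le2\sqrt B$ by (a). Let $a$ count the runs ending in $q$. Then $\|a\|\le A\sqrt B$.

Consider a round in which $|X_j\cap L_{q,m}|>\zeta B$. We have

$$\langle r,a\rangle>2\sigma AB\ge2\sigma\sqrt B\,\|a\| .$$

By (b), $\langle Pr,a\rangle\ge\sigma\sqrt B\,\|a\|$, and hence $\|Pr\|\ge\sigma\sqrt B$. By (a),

$$\langle r,g_j\rangle\ge\|Pr\|^2-\|r\|\,\xi\sqrt Z\ge\tfrac34\sigma^2B .$$

On the other hand, split the sum $\langle r,g_j\rangle$ between $X_j\setminus Y_j$ and $X_j\cap Y_j$. The Cauchy–Schwarz inequality on the second part gives

$$\langle r,g_j\rangle\le\tfrac14\sigma^2B+2\sqrt{B\,|X_j\cap Y_j|}.$$

So this round removes at least $\sigma^4B/16$ trees from $X_j$.

If $|X_J\cap L_{q,m}|>\zeta B$, then all $J$ rounds are of this kind. Together they remove at least $B\ge|X_0|$ trees, so $X_J$ is empty, a contradiction. ∎

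**Lemma 5.** *If $\mathcal E$ is faithful, the region $S$ of Figure 1 has a known capacity $Z\le C_1|L|$, and*

$$|(L\cap U)\setminus S|\le\varepsilon|L|/2 .$$

*Proof.* *Capacities.* There are at most $N|\mathcal E|$ $m$-contexts in $\mathcal E[\diamond]$. By Lemma 4, every $S_{m,b}$ has capacity $C2^b$. It follows that

$$D_{m,b}\ \text{ has capacity }\ 2N(h+1)^2C^2\,2^b.\tag{3}$$

If $b$ is kept, then $|U|\ge\varepsilon2^b/128$. The sum of $2^b$ over the kept $b$ is therefore at most $256K|L|/\varepsilon$, and $Z\le C_1|L|$.

*Lost subtrees.* For a useful pair, put $b(q,m)=\lceil\log_2|L_{q,m}|\rceil\le h$. Let $m\ge2$, $b=b(q,m)$ and $B=\kappa2^b$. Then $|L_{q,m}|\le B\le2\kappa|L_{q,m}|$, and every context $c$ that is tight for $(q,m)$ has $|U_c|\le B$.

Call $u\in L_{q,m}$ *lost for $(q,m)$* if $u\in D_{m,b}\setminus S_{m,b}$ and $u\in U_c$ for some tight $c\in\mathcal E[\diamond]$. By Lemma 4, at most $2\kappa\zeta N|\mathcal E|\,|L_{q,m}|$ trees are lost for $(q,m)$.

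Count the trees $c[u]$ with $c\in\Gamma_{q,m}$ and $u$ lost for $(q,m)$, over all pairs $(q,m)$. By (1), their number is at most

$$nN\cdot2\kappa\zeta N|\mathcal E|\cdot N|L|=\varepsilon|L|/8 .$$

*The other trees.* Let $t$ be attested and not of this form, and take a run that attests it. We show by induction that a subtree $u\in\mathcal T_m$ with state $q$ lies in $S_{m,b(q,m)}$. This is clear for leaves.

Let $u=u'\cdot u''$, where the children have states $q',q''$ and sizes $i,j$. Write $b,b',b''$ for $b(q,m),b(q',i),b(q'',j)$. Since $L_{q',i}\cdot L_{q'',j}\subseteq L_{q,m}$,

$$2^{b'-1}2^{b''-1}<|L_{q',i}|\,|L_{q'',j}|\le2^b .$$

Thus $b'+b''\le b+1$, and $u\in D_{m,b}$ by induction. A tight context of the sample accepts $u$, and $u$ is not lost. Hence $u\in S_{m,b}$.

*The root.* We have shown that $t\in S_{N,b}$, where $b=b(q,N)$ for a final state $q$. In particular $2^b\le2|L|$. If $b$ is not kept, then $|S_{N,b}\cap U|\le\varepsilon2^b/32$. Summed over all $b$ with $2^b\le2|L|$, this is at most $\varepsilon|L|/8$.

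So $S$ misses at most $(\varepsilon/4+\varepsilon/8+\varepsilon/8)|L|$ trees of $L\cap U$. ∎

**Lemma 6.** *Let $S$ be as in Lemma 5 and let $\Lambda\ge1$. There is a polynomial procedure* SEPARATE$(S)$ *that returns a set $H\subseteq S$, recognizable without the teacher, such that*

$$|L\setminus H|\le3\Lambda A\,|L\setminus U|+\varepsilon|L|,\tag{4}$$

$$|H\setminus U|\le\frac{2}{\Lambda}\,|U\setminus L|+2A\,|L\setminus U|+\varepsilon|L|.\tag{5}$$

*Proof.* Let $\xi=\varepsilon/(20\Lambda AC_1)$, and write $[x]=\min(1,\max(0,x))$. The procedure maintains a function $F$, initially $0$. Put $p(t)=[F(t)]$ and

$$r(t)=\begin{cases}(1-p(t))/\Lambda&\text{if }t\in S\cap U,\\ -p(t)&\text{if }t\in S\setminus U,\\ 0&\text{otherwise.}\end{cases}$$

In each round, compute $g$ from $r$ by Lemma 2, and estimate $\sum_tr(t)$ within $\xi Z$. Then do the first of the following that applies.

1. If $\|g\|>3\xi\sqrt Z$, replace $F$ by $F+g$.
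2. If the estimate is below $-2\xi Z$, replace $F$ by $F-\xi$.
3. Return $H=\{t\in S:F(t)\ge1/2\}$.

*Termination.* Let $\Phi=\sum_{t\in S}\ell_t(F(t))$, where

$$\ell_t(z)=\frac1\Lambda\int_z^\infty(1-[x])\,dx\quad(t\in U),\qquad \ell_t(z)=\int_{-\infty}^z[x]\,dx\quad(t\notin U).$$

We have $\Phi\ge0$, and initially $\Phi\le Z/2$. Each derivative $\ell_t'$ is $1$-Lipschitz, and $\ell_t'(F(t))=-r(t)$. So adding a function $f$ to $F$ decreases $\Phi$ by at least

$$\langle r,f\rangle-\tfrac12\sum_{t\in S}f(t)^2 .$$

In case 1, $\|Pr\|\ge2\xi\sqrt Z$, and $\langle r,g\rangle=\langle Pr,g\rangle$ because $g\in W_N$. The decrease is at least

$$\tfrac12\big(\|Pr\|^2-\|g-Pr\|^2\big)\ge\tfrac32\xi^2Z .$$

In case 2, $\sum_tr(t)\le-\xi Z$, and the decrease is at least $\xi^2Z/2$. Hence there are at most $1/\xi^2$ updates.

*Correctness.* Let $a$ count the accepting runs, so that $\|a\|\le A\sqrt{|L|}$. When the procedure stops, $\|Pr\|\le4\xi\sqrt Z$. By (b) and $Z\le C_1|L|$,

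$$\langle r,a\rangle\le5\xi\sqrt Z\,\|a\|\le\frac{\varepsilon|L|}{4\Lambda},\qquad \sum_tr(t)\ge-3\xi Z\ge-\frac{\varepsilon|L|}{4\Lambda}.$$

Put $x=\sum_{t\in S\cap U\cap L}(1-p(t))$ and $y=\sum_{t\in S\setminus U}p(t)$. Recall that $a$ vanishes outside $L$ and lies in $[1,A]$ on $L$. The first inequality gives

$$x\le\sum_{t\in S\cap U}a(t)(1-p(t))=\Lambda\langle r,a\rangle+\Lambda\sum_{t\in S\setminus U}a(t)p(t)\le\frac{\varepsilon|L|}4+\Lambda A|L\setminus U| .$$

The second gives

$$y=\frac1\Lambda\sum_{t\in S\cap U}(1-p(t))-\sum_tr(t)\le\frac{|U\setminus L|+x}{\Lambda}+\frac{\varepsilon|L|}{4\Lambda}\le\frac{|U\setminus L|}{\Lambda}+A|L\setminus U|+\frac{\varepsilon|L|}2 .$$

By the definition of $H$, we have $|H\setminus U|\le2y$ and

$$|L\setminus H|\le|L\setminus U|+|(L\cap U)\setminus S|+2x .$$

With Lemma 5, these give (4) and (5). ∎

**Theorem 1.** *Let $L\ne\emptyset$ be the set of trees with $N\ge2$ nodes accepted by a tree automaton of size at most $n$, with at most $A$ accepting runs on each of them. Let the teacher answer according to any fixed set $U$ of at most $K|L|$ trees with $N$ nodes. Let $0<\varepsilon,\delta<1$ and $\Lambda\ge1$. Let $\mathcal E$ consist of at least $16nN^2/(\varepsilon\delta)$ independent uniform examples of $L$, together with any other trees.*

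*Then* LENTEX *runs in time polynomial in $n$, $N$, $|\Sigma|$, $A$, $K$, $\Lambda$, $1/\varepsilon$, $\log(1/\delta)$ and $|\mathcal E|$. With probability at least $1-\delta$, it outputs a set $H$ satisfying (4) and (5), with two polynomial-time routines that do not use the teacher:*

- *one decides membership in $H$;*
- *the other returns each tree of $H$ with the same probability $1/Z$ and otherwise fails, where $Z/|L|$ is polynomially bounded.*

*Proof.* By Lemma 3, $\mathcal E$ is faithful except with probability $\delta/2$. This holds however the additional trees are chosen.

There are polynomially many calls to TIGHTEN. By (3), the ratio $Z/B$ in every call is bounded by one polynomial, independent of $m$ and $b$. So each $S_{m,b}$ with $m\ge2$ is described by polynomially many explicit functions of polynomial size. This description does not refer to earlier regions, so the costs do not multiply from one size to the next. SEPARATE performs polynomially many rounds.

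The number of estimates is therefore polynomial, and we can make all of them accurate except with total probability $\delta/2$. If an inaccurate estimate causes one of our bounds on dimensions or rounds to be exceeded, the algorithm stops.

Lemmas 5 and 6 now give (4) and (5). If no $b$ is kept, Lemma 5 gives them for $H=\emptyset$. To sample, draw $t$ from the distribution $Q$ of $S$. If $t\in H$, return it with probability $1/(ZQ(t))$. ∎

When $|H|\ge|L|/2$, repeating the second routine gives an exactly uniform tree of $H$ in expected polynomial time.

Two choices of $\Lambda$ give the results announced in Section 1.3. In both we run *LENTEX* with $\varepsilon/2$ in place of $\varepsilon$, which doubles the number of examples.

**Corollary 1.** *In the setting of Theorem 1, suppose $L\subseteq U$. Then one obtains in polynomial time, with probability at least $1-\delta$, a set $H$ with $|L\setminus H|\le\varepsilon|L|$ and $|H\setminus U|\le\varepsilon|L|$.*

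*Proof.* Take $\Lambda=4K/\varepsilon$. ∎

**Corollary 2.** *In the setting of Theorem 1, suppose $|L\triangle U|\le\eta|L|$ with $\eta\le1$. Then one obtains in polynomial time, with probability at least $1-\delta$ and without knowing $\eta$, a set $H$ with $|L\triangle H|\le(5A\eta+\varepsilon)|L|$.*

*Proof.* Take $K=2$ and $\Lambda=1$, and use $|H\setminus L|\le|H\setminus U|+|U\setminus L|$. ∎

It is worth comparing *LENTEX* with the algorithm *ALTEX* of [6]. Both start from the contexts of the sample. *ALTEX* identifies the whole language exactly, but a single wrong answer can make it separate two equivalent subtrees. *LENTEX* learns the trees of one size approximately. In exchange, it uses a context only to discard candidate subtrees, and it succeeds even when most of the subtrees accepted in that context are ungrammatical.

## 5 Conclusion

With uniformly random examples, the trees of a given size in a regular tree language can be learned approximately, in polynomial time, from a teacher whose errors are adversarial. He may accept polynomially many times more trees than the language contains, and the sample may be mostly noise. For such a teacher, a sample that uses every transition is not enough. A sample that supplies tight contexts is.

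We do not know whether the polynomial dependence on $K$ or on the ambiguity $A$ can be removed. In particular, our theorem does not cover a teacher who hears only the words of a sentence. He accepts all bracketings of a correct sentence, which makes $K$ exponential.

## Appendix A - Examples

This family of examples proves Proposition 1. Words are regarded as unary trees. The alphabet is the four-element group $\mathbb F_2^2$. For a sequence $s=(s_1,\dots,s_{N-1})$ of nonzero letters, let

$$L_s=\{x_1\cdots x_N:\ x_{i+1}-x_i\in\{0,s_i\}\text{ for all }i<N\}.$$

Every $L_s$ has $\ell=2^{N+1}$ words.

The minimal automaton has an initial state, a final state, and two states after each position $i<N$. These two states record the coset of $x_i$ modulo $\{0,s_i\}$. For each position and each letter there is exactly one transition, and the constant word on that letter uses it. So the four constant words are representative for every $s$.

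A *change* in a word is an index $i$ with $x_{i+1}\ne x_i$. Let $X$ be the set of words with at most $N/10$ changes, and put $U_s=L_s\cup X$. This teacher forgives every word that is close to the sample. The entropy bound on binomial sums gives

$$|X|\le4\sum_{j\le N/10}\binom Nj3^j\le4\cdot2^{0.63N}=2^{1-0.37N}\ell .$$

Choose $s$ uniformly. Each change in a word of $L_s$ determines one $s_i$. So a fixed word outside $X$ lies in $L_s$ with probability at most $3^{-N/10}$.

Fix the random choices of the learner. Run it with a teacher who accepts exactly $X$, and call its output $H_0$. The teacher $U_s$ gives the same answers, and hence leads to the same output, except with probability $2^{N/10}3^{-N/10}$.

If $H_0$ is successful for $s$ and $N$ is large, then $|H_0|\le3\ell$ and $|(H_0\setminus X)\cap L_s|\ge\ell/4$. For a fixed set $H_0$ of size at most $3\ell$, the expected size of this intersection is at most $3\ell\cdot3^{-N/10}$. By Markov's inequality, the total probability of success is at most

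$$(2/3)^{N/10}+12\cdot3^{-N/10}.$$

Averaging over the learner's random choices, the same bound holds for some fixed $s$. ∎

## Appendix B

We prove Lemma 2. Let $P_k$ and $\Pi_k$ be the orthogonal projections onto $W_k$ and $V_k$, with $\Pi_1$ the identity. Let $R_k=(r(c[u]))$ be the table of Section 3.2. Since $\|r\|^2\le|S|\le Z$, its squared Frobenius norm satisfies

$$\|R_k\|_F^2\le NZ .$$

Put $\lambda=\xi^2Z/(nN^4)$.

**Construction of the tower.** For $k=2,\dots,m-1$ in turn, we construct $V_k\subseteq W_k$ such that

$$\dim V_k\le4nN^5/\xi^2,\qquad\|(P_k-\Pi_k)R_k\|_{\mathrm{op}}\le\sqrt\lambda .\tag{6}$$

The first bound for the smaller sizes makes $\dim W_k$ polynomial.

Let $G$ be the matrix of $P_kR_kR_k^{\top}P_k$ in the product basis of $W_k$. It is positive semidefinite, with trace at most $NZ$. Its entry for basis functions $\varphi,\psi$ is

$$G_{\varphi\psi}=\sum_{c,u,v}\varphi(u)\,r(c[u])\,r(c[v])\,\psi(v).$$

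Draw $t$ from $Q$. Independently, draw $v$ with probability $\psi(v)^2$ by Lemma 1. Form

$$X=\frac{r(t)}{Q(t)}\sum_{c[u]=t,\ u\in\mathcal T_k}\varphi(u)\,\frac{r(c[v])}{\psi(v)} .$$

The mean of $X$ is $G_{\varphi\psi}$. The sum has at most $N$ terms, and $r(t)^2/Q(t)\le Z$. By the Cauchy–Schwarz inequality,

$$\mathbb E X^2\le ZN\sum_c\sum_u\varphi(u)^2\sum_vr(c[v])^2=ZN\|R_k\|_F^2\le N^2Z^2 .$$

The ratio $Z/\lambda$ is polynomial. So polynomially many samples estimate every entry within $\lambda/(8\dim W_k)$. This gives a symmetric matrix within $\lambda/8$ of $G$ in operator norm.

Diagonalize that matrix up to a further error $\lambda/8$. We obtain an orthonormal basis of $W_k$ in which $G$ is within $\lambda/4$ of a known diagonal matrix. Let $V_k$ be spanned by the basis vectors whose diagonal entry is at least $\lambda/2$.

The quadratic form of $G$ is at least $\lambda/4$ on unit vectors of $V_k$. Hence $\dim V_k\le4NZ/\lambda$. It is at most $3\lambda/4$ on unit vectors of $W_k$ orthogonal to $V_k$. This proves (6).

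**Proof of (a).** Let $\varphi$ be a basis function of $W_m$, and draw $t$ with probability $\varphi(t)^2$. The variable $r(t)/\varphi(t)$ has mean $\langle r,\varphi\rangle$ and second moment at most $\|r\|^2\le Z$. Estimate each of these coordinates within $\xi\sqrt{Z/\dim W_m}$, and let $g$ have the estimated coordinates.

**Proof of (b).** Number the leaves from left to right. The *span* of a node is the interval formed by the leaves below it.

Let $I$ be an interval of length $k$ with $2\le k<m$. Let $\mathcal H_I$ be the space of functions supported on the trees that have a node of span $I$. Cutting at that node identifies $\mathcal H_I$ with $\mathbb R^{\mathcal T_k}\otimes\mathbb R^{\mathcal C_I}$, where $\mathcal C_I$ is the corresponding set of contexts.

Let $O_I$ act as $\Pi_k\otimes\mathrm{Id}$ on $\mathcal H_I$, and as the identity on its orthogonal complement. It is an orthogonal projection. It only mixes trees that agree outside a subtree of span $I$. So it neither creates nor destroys a node whose span is not strictly contained in $I$.

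List these intervals as $I_1,\dots,I_s$, in any order of nondecreasing length. Note that $s\le N^2$. We claim that

$$O_{I_s}\cdots O_{I_1}=P_m .\tag{7}$$

We use induction on $m$. Each $O_I$ preserves each summand $\mathbb R^{\mathcal T_i}\otimes\mathbb R^{\mathcal T_j}$ with $i+j=m$. On that summand, it acts on the first factor if $I\subseteq[1,i]$, on the second if $I\subseteq[i+1,m]$, and as the identity otherwise.

If $i\ge2$, the intervals strictly inside $[1,i]$ give $P_i$ by induction. They are followed by $[1,i]$ itself, which gives $\Pi_iP_i=\Pi_i$. If $i=1$, the action on the first factor is the identity $\Pi_1$. The second factor is treated in the same way. The product is therefore $\bigoplus\Pi_i\otimes\Pi_j=P_m$, which proves (7).

By (7),

$$a-P_ma=\sum_{l=1}^{s}(\mathrm{Id}-O_{I_l})\,O_{I_{l-1}}\cdots O_{I_1}a .\tag{8}$$

Fix $I=I_l$, of length $k$. An earlier interval $I'$ does not contain $I$. So $O_{I'}$ preserves $\mathcal H_I$ and its orthogonal complement. On $\mathcal H_I$ there are three cases.

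- If $I'\subset I$, then $O_{I'}$ acts on the subtree factor.
- If $I'$ is disjoint from $I$, it acts on the context factor as an orthogonal projection.
- Otherwise no tree has both spans, and it acts as the identity.

All intervals strictly inside $I$ occur earlier. By (7) for size $k$, the product of the earlier operators acts on $\mathcal H_I$ as $P_k\otimes T$, for some $T$ with $\|T\|_{\mathrm{op}}\le1$.

Let $M_I$ and $R_I$ be the matrices $(a(c[u]))$ and $(r(c[u]))$ with columns $c\in\mathcal C_I$. The operator $\mathrm{Id}-O_I$ vanishes on the complement of $\mathcal H_I$. So the $l$-th term of (8) is the matrix $(P_k-\Pi_k)M_IT^{\top}$. Its inner product with $r$ is

$$\big\langle(P_k-\Pi_k)R_I,\ M_IT^{\top}\big\rangle .$$

The matrix $R_I$ consists of some of the columns of $R_k$. By (6), the first factor has operator norm at most $\sqrt\lambda$. The second has rank at most $n$ and Frobenius norm at most $\|a\|$, so its singular values sum to at most $\sqrt n\,\|a\|$. The inner product is therefore at most $\sqrt{\lambda n}\,\|a\|$ in absolute value. Summing over $l$ gives

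$$|\langle r-P_mr,a\rangle|=|\langle r,a-P_ma\rangle|\le N^2\sqrt{\lambda n}\,\|a\|=\xi\sqrt Z\,\|a\| .\qquad∎$$

*Remark.* Rational arithmetic suffices throughout. Estimates are rounded within their allowed error, and norms are compared through their squares. The approximate diagonalization can be done by Jacobi's method, using at each step a rotation with rational entries that at least halves the largest off-diagonal entry. In dimension $d$, each step multiplies the sum of the squared off-diagonal entries by at most $1-1/d^2$, so polynomially many steps suffice. The resulting bases are exactly orthonormal and have coordinates of polynomial length.
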